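\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,parskip}
\usepackage[authoryear,round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbf E}
\newcommand{\PP}{\mathbf P}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\ep}{\epsilon}
\newcommand{\ta}{\theta}

\begin{document}
\title{Efficiency of Private Minimum Hellinger Distance Estimators via a Leave-One-Out Inequality}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Private minimum Hellinger distance estimators are computed by noisy gradient descent or noisy Newton--Raphson iterations. The main theorem of Deng and Vidyashankar states that they are asymptotically equivalent to the non-private estimator, consistent, and asymptotically normal with efficient covariance. We give a short proof based on one pointwise inequality for the effect of deleting a record on the square root of a kernel density estimate. With H\"older's inequality, it bounds the sensitivity over all datasets, which makes the privacy guarantee unconditional. With the Efron--Stein inequality, it gives the central limit theorem. Equivalence and consistency follow under weaker hypotheses than the original ones. The normal limit can fail under the original hypotheses because of smoothing bias. We give a counterexample, prove the limit under a centering condition that is necessary and sufficient, and verify that condition for smooth densities under tail conditions.
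\end{abstract}

\noindent\textbf{Key words}: Hellinger differential privacy, PMHDE, global sensitivity, Efron--Stein inequality, efficiency

\section{Introduction}

Statistical summaries of confidential records can disclose information about individuals. Differential privacy \citep{Dwork2006} limits this disclosure by adding noise in proportion to the sensitivity of the summary, that is, the largest change one record can cause. An efficient estimator stays efficient if the effect of this noise is of smaller order than $n^{-1/2}$.

\citet{DV}, hereafter DV, apply this idea to the minimum Hellinger distance estimator (MHDE) $\hat\ta_n$ of \citet{Beran1977}. Their private estimator (PMHDE) $\ta^{(K_n)}$ is the last iterate of private gradient descent (PGD) or private Newton--Raphson (PNR). With $\ta_g$ the population target, their main result, Theorem~42, asserts that
\begin{equation}\label{eq:claims}
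\sqrt n\,(\ta^{(K_n)}-\hat\ta_n)\overset{P}{\to}0,\qquad
\ta^{(K_n)}\overset{P}{\to}\ta_g,\qquad
\sqrt n\,(\ta^{(K_n)}-\ta_g)\overset{d}{\to}N(0,\Sigma_g).
\end{equation}
Their proof has three parts. The sensitivity bound (Theorem~35) splits the line into a center and a tail and assumes a lower bound for the density estimate on the center, so privacy is conditional on the observed dataset. The analysis of the algorithms (Theorems~36 and~39) follows \citet{Avella2023} and uses six lemmas and a $\log_2n$-stage improvement of the error bound. The non-private limit law (Theorem~7.1) is stated with a reference to \citet{Cheng2006}.

This paper replaces the first and third parts by a single observation. If $d_i$ is the decrease in the square root of the density estimate $\bar g_n$ when its $i$th summand $k_i$ is deleted, then
\[
d_i^2\le d_i\sqrt{\bar g_n}\le k_i .
\]
Thus $d_i$ has $L_2$ norm at most $n^{-1/2}$ and lives on a short interval, which makes the \emph{global} sensitivity $o(n^{-1/2})$. Summing over $i$ shows that $\int\phi\sqrt{\bar g_n}$ has variance at most $n^{-1}\int\phi^2$, and the same calculation linearizes this integral. Neither step splits the line or uses smoothness of the sampling density. For the second part, one induction handles both algorithms. No result of DV is used in the proofs.

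The third assertion in \eqref{eq:claims} cannot be proved exactly as printed. The hypotheses of DV allow the density to jump, and Example~\ref{ex:jump} gives a correctly specified model that satisfies them and for which $\sqrt n(\ta^{(K_n)}-\ta_g)\to-\infty$. The formula for $\Sigma_g$ also needs a support condition, which is automatic when the model is correct. Theorem~\ref{thm:main} proves the first two assertions without any added condition and, given the support condition, determines exactly when the third holds.

Several ingredients come from earlier work. The error recursions for perturbed iterations are standard \citep{Kelley1995}, and DV use such recursions for their robustness results (Section~14.4 of their supplement). The expansion of $\sqrt{\bar g_n}$ behind our linearization is that of \citet{Beran1977}. Its remainder is usually bounded using tail and smoothness conditions \citep{Tamura1986,Cheng2006,Kepplinger2025}; we bound only its variance and treat its mean separately. The smoothing bias of the MHDE was identified by \citet{Tamura1986} (see also \citealp{Hooker2016}), and Proposition~\ref{prop:bias} follows their approach. The Efron--Stein inequality is a familiar tool for kernel functionals (see, for instance, \citealp{Delyon2016}), and our summation over $i$ resembles the argument for self-bounding functions in \citet[Section~3.3]{BLM2013}.

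Section~\ref{sec:background} fixes notation and Section~\ref{sec:main} states the results. Section~\ref{sec:examples} gives examples and Section~\ref{sec:conclusion} has concluding remarks. The proofs are in Section~\ref{sec:proofs}, and Section~\ref{sec:regularity} derives our regularity conditions from those of DV.

\section{Background, notation, and Hellinger differential privacy}\label{sec:background}

Let $X_1,\dots,X_n$ be i.i.d.\ with density $g$ on $\R$. We write $\|\cdot\|_p$ for the norm of $L_p(\R)$, $\ip{\phi}{w}=\int\phi w$, and $|\cdot|$ for the Euclidean norm of a vector or the Frobenius norm of a matrix. Two datasets are adjacent if they differ in one record. The affinity of two laws with densities $p_1,p_2$ relative to a common measure is $\int\sqrt{p_1p_2}$. A mechanism satisfies $\ep$-Hellinger differential privacy ($\ep$-HDP) if its output laws at any two adjacent datasets have affinity at least $1-\ep/2$. This is the definition of DV, and an instance of the divergence privacy of \citet{Barber2014}.

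We use three standard facts.
\begin{enumerate}
\item[(F1)] Applying a measurable map to two laws does not decrease their affinity. The affinity of $N(a,\sigma^2\mathbf I)$ and $N(a',\sigma^2\mathbf I)$ is $\exp\{-|a-a'|^2/(8\sigma^2)\}$.
\item[(F2)] If $g_n$ is a kernel estimate whose kernel is a density and whose bandwidth satisfies $c_n\to0$ and $nc_n\to\infty$, then $\E\|g_n-g\|_1\to0$ for every density $g$ \citep{Devroye1983}.
\item[(F3)] If $T,T_1,\dots,T_n$ are square-integrable functions of the sample and $T_i$ does not depend on $X_i$, then $\Var T\le\sum_i\E(T-T_i)^2$. This is the inequality of \citet{Efron1981} in the form of \citet[Theorem~3.1]{BLM2013}.
\end{enumerate}

\section{Private minimum Hellinger distance estimators}\label{sec:main}

\subsection{The non-private estimator}

Let $\{f_\ta:\ta\in\Theta\subset\R^m\}$ be a family of densities. Given a kernel $\kappa$, a bandwidth $c_n$ and a truncation level $b_n$, put
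\[
k_i(x)=\frac{\mathbf 1_{\{|X_i|<b_n\}}}{nc_n}\,\kappa\Big(\frac{x-X_i}{c_n}\Big),\qquad
\bar g_n=\sum_{i=1}^nk_i .
\]
We allow $b_n=\infty$, which gives the ordinary kernel estimate $g_n$. Write $v_n=\sqrt{\bar g_n}$, $v=\sqrt g$ and $s_\ta=\sqrt{f_\ta}$. The sample and population losses are
\[
L_n(\ta)=2\|s_\ta-v_n\|_2^2,\qquad L_\infty(\ta)=2\|s_\ta-v\|_2^2,
\]
with Hessians $H_n$ and $H_\infty$. The MHDE $\hat\ta_n$ is a measurable minimizer of $L_n$. We assume the following throughout.
\begin{enumerate}
\item[\bf(B1)] $\Theta$ is compact and convex. The loss $L_\infty$ has a unique minimizer $\ta_g$, which is an interior point, and $H=H_\infty(\ta_g)$ is nonsingular, hence positive definite.
\item[\bf(B2)] $s_\ta(x)$ is three times continuously differentiable in $\ta$. Its partial derivatives of order at most three are bounded in $L_2$, uniformly in $\ta$. For some $q\in(2,\infty]$ and $B<\infty$, the $L_q$ norms of $|\nabla s_\ta|$ and $|\nabla^2s_\ta|$ are at most $B$ for all $\ta$.
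\item[\bf(B3)] $\kappa$ is a density vanishing outside $(-\beta,\beta)$, and $c_n\to0$, $nc_n\to\infty$, $b_n\to\infty$.
\end{enumerate}
The Fisher information and the covariance in \eqref{eq:claims} are
\[
I(\ta)=4\int\nabla s_\ta\nabla s_\ta^T,\qquad \Sigma_g=H^{-1}I(\ta_g)H^{-1}.
\]

\subsection{Convergence of the loss}

\begin{proposition}\label{prop:loss}
We have $\nabla L_n(\ta)=-4\ip{\nabla s_\ta}{v_n}$ and $H_n(\ta)=-4\ip{\nabla^2s_\ta}{v_n}$. The maps $H_n$ and $H_\infty$ are $\alpha$-Lipschitz for a constant $\alpha>0$ depending only on the model. Moreover,
\[
\E\|v_n-v\|_2^2\le\E\|\bar g_n-g\|_1\to0,\qquad
\sup_\Theta|H_n-H_\infty|\overset P\to0,\qquad \hat\ta_n\overset P\to\ta_g .
\]
\end{proposition}

\begin{proof}
Integrating along segments and using Minkowski's inequality, (B2) shows that $\ta\mapsto s_\ta$ is twice differentiable as a map into $L_2$, with a bounded Lipschitz second derivative. Since $L_n(\ta)=2+2\|v_n\|_2^2-4\ip{s_\ta}{v_n}$ and $\|v_n\|_2\le1$, and likewise for $L_\infty$ and $v$, the formulas and the Lipschitz property follow. The first limit follows from $(v_n-v)^2\le|\bar g_n-g|$, (F2), and $\E\|g_n-\bar g_n\|_1=\PP(|X_1|\ge b_n)$. By Cauchy--Schwarz, $L_n\to L_\infty$ and $H_n\to H_\infty$ uniformly on $\Theta$, in probability. Compactness and the uniqueness of $\ta_g$ give the last limit.
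\end{proof}

\subsection{Private optimization}

Fix a number of iterations $K_n$, a budget $\ep_n\in(0,2)$, and a per-step budget $\ep'\in(0,2)$ with
\begin{equation}\label{eq:budget}
\ep'\ge\ep_n/K_n,\qquad (1-\ep'/2)^{K_n}\ge1-\ep_n/2 .
\end{equation}
By Bernoulli's inequality, equality in either relation implies the other relation. These are the two allocations of DV. Put $\sigma(\ep)=\{-8\log(1-\ep/2)\}^{-1/2}\le(4\ep)^{-1/2}$. Both algorithms start at $\ta^{(0)}\in\Theta$ and iterate
\begin{equation}\label{eq:iteration}
\ta^{(k+1)}=\ta^{(k)}-A_k^{-1}\{\nabla L_n(\ta^{(k)})+N_k\},\qquad 0\le k<K_n,
\end{equation}
where
\begin{align*}
\text{PGD:}\quad&A_k=\eta^{-1}\mathbf I,&&N_k=\Delta_n\sigma(\ep')Z_k;\\
\text{PNR:}\quad&A_k=H_n(\ta^{(k)})+W_k,&&N_k=\Delta_n\sigma(\ep'/2)Z_k,\quad W_k=\Delta_n^{(H)}\sigma(\ep'/2)\tilde Z_k .
\end{align*}
Here $\Delta_n$ and $\Delta_n^{(H)}$ are positive constants. The entries of the vectors $Z_k$ and the upper-triangular entries of the symmetric matrices $\tilde Z_k$ are independent standard normal variables, independent of the data. So that the algorithms are defined for every dataset, an update that is undefined or leaves $\Theta$ is replaced by $\ta^{(0)}$.

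Both the privacy guarantee and the limit law rest on the next lemma, which is deterministic.

\begin{lemma}[Deleting one record]\label{lem:key}
Let $d_i=v_n-\sqrt{\bar g_n-k_i}\ge0$. For every dataset, $d_i^2\le k_i$, and for every measurable $w\ge0$,
\begin{align}
\ip{w}{d_i}&\le\|w\|_q\,(2\beta c_n)^{1/2-1/q}\,n^{-1/2},\label{eq:one}\\
\sum_{i=1}^n\ip{w}{d_i}^2&\le n^{-1}\|w\|_2^2.\label{eq:all}
\end{align}
\end{lemma}

\begin{proof}
Since $0\le d_i\le v_n$ and $k_i=d_i(2v_n-d_i)$, we have $d_i^2\le d_iv_n\le k_i$. Also, $\int k_i\le1/n$ and $k_i$ vanishes outside an interval $J_i$ of length $2\beta c_n$. Hence $\ip{w}{d_i}\le n^{-1/2}\|w\mathbf 1_{J_i}\|_2$, and H\"older's inequality gives \eqref{eq:one}. By Cauchy--Schwarz, with integrals over $\{v_n>0\}$,
\[
\ip{w}{d_i}^2\le\Big(\int\frac{w}{v_n}\,k_i\Big)^2\le\frac1n\int w^2\,\frac{k_i}{\bar g_n}.
\]
Summing over $i$ gives \eqref{eq:all}.
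\end{proof}

\begin{theorem}[Global sensitivity and privacy]\label{thm:privacy}
For every dataset and every $\ta\in\Theta$, replacing one record changes each of $\nabla L_n(\ta)$ and $H_n(\ta)$ in norm by at most
\[
\Delta_n^*=8B\,(2\beta c_n)^{1/2-1/q}\,n^{-1/2}.
\]
If $\Delta_n,\Delta_n^{(H)}\ge\Delta_n^*$ and $\ta^{(0)}$ does not depend on the data, then PGD and PNR satisfy $\ep_n$-HDP.
\end{theorem}

\subsection{Utility of the algorithms}

The size of the privacy noise is measured by
\[
\zeta_n=\max\{\Delta_n,\Delta_n^{(H)}\}\,(K_n\log K_n/\ep_n)^{1/2}.
\]

\begin{theorem}[Utility of PGD and PNR]\label{thm:utility}
Fix $0<\eta<1/\lambda_{\max}(H)$. There are constants $r,C,C'>0$ with the following property. Suppose that $|\ta^{(0)}-\ta_g|\le r$ with probability tending to one, that $\zeta_n\to0$, and that $K_n\ge C\log n$ for PGD or $K_n\ge2\log\log n$ for PNR. Then, with probability tending to one,
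\[
|\ta^{(K_n)}-\hat\ta_n|\le\max\{n^{-1},C'\zeta_n\}.
\]
\end{theorem}

For a fixed budget and $\Delta_n,\Delta_n^{(H)}$ of order $n^{-1/p}$, this is the rate $n^{-1/p}(K_n\log K_n)^{1/2}$ of Theorems~36 and~39 of DV.

\subsection{Efficiency of the PMHDE}

We first linearize the gradient about its mean. This requires only (B3).

\begin{proposition}[Linearization]\label{prop:linear}
For every real function $\psi$ with $\int\psi^2g<\infty$,
\[
n\Var\Big\{2\ip{\psi v}{v_n}-\frac1n\sum_{i=1}^n\psi(X_i)\Big\}\to0 .
\]
\end{proposition}

Put $\mu_n=-\E\nabla L_n(\ta_g)$. The support condition mentioned in the introduction is
\begin{equation}\label{eq:support}
\nabla s_{\ta_g}=0\quad\text{almost everywhere on }\{g=0\}.
\end{equation}

\begin{theorem}[Main theorem]\label{thm:main}
Let the conditions of Theorem~\ref{thm:utility} hold with $\sqrt n\,\zeta_n\to0$. Then the following hold for PGD and for PNR.
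\begin{enumerate}
\item $\sqrt n\,|\ta^{(K_n)}-\hat\ta_n|\to0$ in probability.
\item $|\ta^{(K_n)}-\ta_g|\to0$ in probability.
\item Under \eqref{eq:support}, $\sqrt n(\ta^{(K_n)}-\ta_g)\overset d\to N(0,\Sigma_g)$ if and only if $\sqrt n\,\mu_n\to0$. If $g=f_{\ta_0}$, then \eqref{eq:support} holds and $\Sigma_g=I^{-1}(\ta_0)$.
\end{enumerate}
\end{theorem}

\begin{remark}\label{rem:scope}
~
\begin{enumerate}
\item The tuning is that of DV. Their Theorems~36 and~39 choose a suitable step size, starting point and constant $C$, with unit steps in the proof for PNR. Their proof of Theorem~42 takes $K_n$ of order $\log n$ or $\log\log n$. Some upper limit on $K_n$ is unavoidable, because the last PGD step alone adds independent noise of order $\Delta_nK_n^{1/2}$.
\item DV take $\Delta_n,\Delta_n^{(H)}=O(n^{-1/p})$ with $1<p<2$. For $K_n=O(\log n)$, the condition $\sqrt n\,\zeta_n\to0$ then holds for a fixed budget and also for $\ep_n\ge c\,n^{-\gamma}$ with $\gamma<2/p-1$. This is their whole range of vanishing budgets.
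\item Their bandwidths satisfy $c_n=o(n^{-1/4})$, so $\sqrt n\,\Delta_n^*$ decays like a power of $n$. For a fixed budget and $K_n=O(\log n)$, the choice $\Delta_n=\Delta_n^{(H)}=\Delta_n^*$ therefore satisfies both Theorem~\ref{thm:privacy} and Theorem~\ref{thm:main}. The global bound in DV (Proposition~31) is $O(n^{-1/2})$, which is too large for efficiency.
\end{enumerate}
\end{remark}

It remains to describe the deterministic sequence $\mu_n$. Under \eqref{eq:support}, define $\psi_g=2\nabla s_{\ta_g}/v$ on $\{g>0\}$ and $\psi_g=0$ elsewhere. When the model is correct, $\psi_g$ is the score. Consider the following conditions, in which $a_n\to\infty$, $a_n\le b_n$ and $M<\infty$.
\begin{enumerate}
\item[\bf(C1)] $n\PP(|X_1|>a_n-\beta c_n)\to0$.
\item[\bf(C2)] $g(x+c_nt)\le Mg(x)$ for $|x|\le a_n$ and $|t|<\beta$.
\item[\bf(C3)] $\int_{-a_n}^{a_n}|\psi_g|=o(n^{1/2}c_n)$.
\end{enumerate}
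These are (A5), (A6) and the first half of (A7) of DV, written for the sampling density and with a norm inside the last integral.

\begin{proposition}[Centering]\label{prop:bias}
Assume \eqref{eq:support} and (C1)--(C3), and let $\kappa$ be symmetric and square integrable. With $\omega_n=\sqrt{\E g_n}$,
\[
\mu_n=2\ip{\psi_gv}{\omega_n-v}+o(n^{-1/2}).
\]
If also $n^{1/2}c_n^2\to0$, $g\in C^2$, and $g''=h\sqrt g$ for some $h\in L_2$, then $\sqrt n\,\mu_n\to0$. In that case Theorem~\ref{thm:main} gives all three assertions in \eqref{eq:claims}.
\end{proposition}

\section{Examples}\label{sec:examples}

\begin{example}[Normal model]
Let $f_\ta$ be the normal location--scale family on a compact rectangle in $\R\times(0,\infty)$, and let $g=f_{\ta_0}$ with $\ta_0$ interior. Take the Epanechnikov kernel, $c_n=n^{-1/3}$ and $b_n=\infty$. Then (B2) holds with $q=\infty$, so $\Delta_n^*=O(n^{-2/3})$. Proposition~\ref{prop:bias} applies with $a_n=\log n$: the ratio in (C2) is $\exp\{O(c_n\log n)\}$ and the integral in (C3) is $O(\log^3n)$. Tuned as in Theorem~\ref{thm:utility} and Remark~\ref{rem:scope}(3), both algorithms are efficient and satisfy $\ep$-HDP on all of $\R^n$.
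\end{example}

\begin{example}[The centering condition can fail]\label{ex:jump}
Let
\[
f_\ta(x)=\tfrac12e^{-|x|}(1+\ta\operatorname{sgn}x),\qquad \Theta=[-\tfrac34,\tfrac34],\qquad g=f_{1/2}.
\]
Take $\kappa$ uniform on $(-1,1)$, $c_n=n^{-1/3}$ and $b_n=n$. Assumptions (A1)--(A8) and (U1)--(U3) of DV hold, the data-dependent part of (U3) almost surely for large $n$. Nevertheless, $\sqrt n(\hat\ta_n-\frac12)\to-\infty$ in probability. By Theorem~\ref{thm:main}(1), the same is true of the PMHDE.
\end{example}

\begin{example}[The support condition cannot be omitted]\label{ex:support}
Suppose $g>0$ almost everywhere on its closed support $S$, and $\int_{S^c}|\nabla s_{\ta_g}|^2>0$. Then $\sqrt n(\hat\ta_n-\ta_g)$ does not converge in law to $N(0,\Sigma_g)$. Again, the same is true of the PMHDE.
\end{example}

The last two examples are verified in Section~\ref{sec:exproofs}.

\section{Concluding remarks}\label{sec:conclusion}

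Privacy depends on the largest effect of one record, and sampling variance on the sum of the squared effects. For the Hellinger loss, Lemma~\ref{lem:key} controls both. Tail conditions and smoothness in $x$ enter only through the centering $\mu_n$, and a lower bound on the density estimate is not needed for either privacy or efficiency. As in DV, the results on the algorithms are local: they require a starting point within a fixed distance of $\ta_g$.

\section{Proofs}\label{sec:proofs}

\subsection{Proof of Theorem~\ref{thm:privacy}}

Let two datasets differ in record $i$, and mark quantities for the second with a prime. They agree after that record is deleted, so $v_n-v_n'=d_i-d_i'$. Now use the formulas in Proposition~\ref{prop:loss} and apply \eqref{eq:one} with $w=|\nabla s_\ta|$ and $w=|\nabla^2s_\ta|$. This gives the bound $\Delta_n^*$.

The earlier noisy gradients and Hessians determine $\ta^{(k)}$. Given them, (F1) shows that the two laws of the noisy quantities at step $k$ have affinity at least $1-\ep'/2$ for PGD, and at least $(1-\ep'/4)^2\ge1-\ep'/2$ for PNR. Integrating out the steps from last to first, the joint laws have affinity at least $(1-\ep'/2)^{K_n}\ge1-\ep_n/2$. The output is a function of these noisy quantities, so (F1) completes the proof. \qed

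\subsection{Proof of Theorem~\ref{thm:utility}}

Put $\tau=\lambda_{\min}(H)/2$. Choose $0<R\le\min\{1,\tau/(4\alpha)\}$ so that the closed ball $\mathcal B$ of radius $2R$ about $\ta_g$ lies in the interior of $\Theta$, and the eigenvalues of $H_\infty$ on $\mathcal B$ lie in $(\tau,1/\eta)$. Set $r=R/2$, $\nu=2m\zeta_n$ and $\delta=8\nu/\tau$. For large $n$ we have $\delta\le R$, and hence $\nu\le\tau/2$. With probability tending to one,
\begin{gather*}
|\hat\ta_n-\ta_g|\le r,\qquad |\ta^{(0)}-\ta_g|\le r,\qquad
\tau\mathbf I\preceq H_n\preceq\eta^{-1}\mathbf I\ \text{ on }\mathcal B,\\
|N_k|\le\nu\ \text{ and }\ |W_k|\le\nu\ \text{ for all }k<K_n.
\end{gather*}
The first line follows from Proposition~\ref{prop:loss} and the hypothesis on $\ta^{(0)}$. The second follows from \eqref{eq:budget}, because there are at most $2m^2K_n$ standard normal variables and each exceeds $2\sqrt{\log K_n}$ in absolute value with probability at most $2K_n^{-2}$.

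Work on this event and put $e_k=|\ta^{(k)}-\hat\ta_n|$, so that $e_0\le R$. Suppose $e_k\le R$, and let $\bar H_k$ be the average of $H_n$ over the segment from $\hat\ta_n$ to $\ta^{(k)}$, which lies in $\mathcal B$. Since $\nabla L_n(\hat\ta_n)=0$, the update \eqref{eq:iteration} satisfies
\[
\ta^{(k+1)}-\hat\ta_n=A_k^{-1}\{(A_k-\bar H_k)(\ta^{(k)}-\hat\ta_n)-N_k\}.
\]
For PGD, considering the cases $e_k\ge2\nu/\tau$ and $e_k<2\nu/\tau$, we get
\[
e_{k+1}\le(1-\eta\tau)e_k+\eta\nu\le\max\{(1-\eta\tau/2)e_k,\ \delta\}.
\]
For PNR, $A_k\succeq\tau\mathbf I/2$ and $|A_k-\bar H_k|\le\alpha e_k/2+\nu$, so
\[
e_{k+1}\le\frac\alpha\tau e_k^2+\frac{4\nu}\tau\le\max\Big\{\frac{e_k^2}{2R},\ \delta\Big\}.
\]
In both cases $e_{k+1}\le\max\{F(e_k),\delta\}$, where $F$ is increasing and $F(e)\le e$ on $[0,R]$. By induction, no update is replaced and $e_k\le\max\{F^{\circ k}(R),\delta\}\le R$ for all $k\le K_n$. The $k$th iterate $F^{\circ k}(R)$ equals $R(1-\eta\tau/2)^k$ for PGD and $2R\,2^{-2^k}$ for PNR. With $C=2/(\eta\tau)$, it is at most $1/n$ when $k=K_n$ and $n$ is large. Take $C'=16m/\tau$. \qed

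\subsection{Proof of Proposition~\ref{prop:linear}}

Let $\chi$ be bounded and continuous, and put $\gamma=\|(\psi-\chi)v\|_2$. We can make $\gamma$ arbitrarily small. We have $\int\chi\bar g_n=n^{-1}\sum_i\chi_n(X_i)$, where
\[
\chi_n(y)=\mathbf 1_{\{|y|<b_n\}}\int\chi(y+c_nt)\kappa(t)\,dt\to\chi(y)
\]
pointwise and boundedly. Hence the variable in the proposition equals
\[
T+\frac1n\sum_{i=1}^n(\chi_n-\psi)(X_i),\qquad\text{where }T=\int(2\psi vv_n-\chi v_n^2).
\]
The average has variance at most $(\gamma^2+o(1))/n$.

Define $T_i$ by replacing $v_n$ with $v_n-d_i$ in $T$. Then $T_i$ does not depend on $X_i$. With $d_*=\max_id_i$,
\[
|T-T_i|=\Big|\int(2\psi v-2\chi v_n+\chi d_i)\,d_i\Big|\le\ip{w}{d_i},
\qquad w=2|\psi v-\chi v_n|+|\chi|d_* .
\]
Since \eqref{eq:all} is deterministic, it applies to this random $w$. With (F3) it gives
\[
n\Var T\le\E\|w\|_2^2\le\E\big\{2\gamma+\|\chi\|_\infty(2\|v_n-v\|_2+\|d_*\|_2)\big\}^2 .
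\]
To bound $d_*$, put $t_n=(nc_n)^{-1/2}\to0$. Then $d_*^2\le\max_ik_i\le\min\{\bar g_n,t_n\}+\sum_i(k_i-t_n)_+$, so
\[
\E\|d_*\|_2^2\le\E\|\bar g_n-g\|_1+\int\min\{g,t_n\}+\int(\kappa-t_n^{-1})_+\to0
\]
by Proposition~\ref{prop:loss} and dominated convergence. Since also $\E\|v_n-v\|_2^2\to0$, we obtain $\limsup n\Var T\le4\gamma^2$. The upper limit in the proposition is therefore at most $(2\gamma+\gamma)^2$, and we let $\gamma\to0$. \qed

\subsection{Proof of Theorem~\ref{thm:main}}

Part (1) follows from Theorem~\ref{thm:utility}, and part (2) then follows from Proposition~\ref{prop:loss}. By part (1), it suffices to prove part (3) for $\hat\ta_n$.

Under \eqref{eq:support} we have $\psi_gv=2\nabla s_{\ta_g}$. Hence
\[
-\nabla L_n(\ta_g)=2\ip{\psi_gv}{v_n},\qquad
\int\psi_g\,g=-\tfrac12\nabla L_\infty(\ta_g)=0,\qquad
\int\psi_g\psi_g^T\,g=I(\ta_g).
\]
Proposition~\ref{prop:linear}, applied to each coordinate, and the classical central limit theorem give
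\[
\xi_n:=\sqrt n\{-\nabla L_n(\ta_g)-\mu_n\}\overset d\to N(0,I(\ta_g)).
\]
Let $\bar H$ be the average of $H_n$ over the segment from $\ta_g$ to $\hat\ta_n$. By Proposition~\ref{prop:loss}, $\bar H\to H$ in probability. With probability tending to one, $\nabla L_n(\hat\ta_n)=0$, that is,
\begin{equation}\label{eq:final}
\bar H\,\sqrt n(\hat\ta_n-\ta_g)=\xi_n+\sqrt n\,\mu_n .
\end{equation}
By Slutsky's theorem, $\sqrt n(\hat\ta_n-\ta_g)\to N(0,\Sigma_g)$ in law if and only if $\xi_n+\sqrt n\,\mu_n$ has the same limit law as $\xi_n$. As $\mu_n$ is deterministic, this is equivalent to $\sqrt n\,\mu_n\to0$.

If $g=f_{\ta_0}$, then $\ta_g=\ta_0$. Wherever $g(x)=0$, the nonnegative function $\ta\mapsto s_\ta(x)$ has an interior minimum at $\ta_0$, which proves \eqref{eq:support}. Differentiating $\|s_\ta\|_2^2=1$ twice gives $H=-4\ip{\nabla^2s_{\ta_0}}{s_{\ta_0}}=I(\ta_0)$. \qed

\subsection{Proof of Proposition~\ref{prop:bias}}

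Since $\ip{\psi_gv}{v}=0$, we have $\mu_n=2\ip{\psi_gv}{\E v_n-v}$. By (C1), $\E\|\sqrt{g_n}-v_n\|_2^2\le\PP(|X_1|\ge b_n)=o(1/n)$, so we may take $v_n=\sqrt{g_n}$. Then $0\le\omega_n-\E v_n\le\omega_n$ by Jensen's inequality. Put $J=[-a_n,a_n]$. By (C1), both $\omega_n$ and $v$ have $L_2(J^c)$ norm $o(n^{-1/2})$. By Cauchy--Schwarz, only the integrals over $J$ matter.

Let $x\in J$ and let $n$ be large. Then $x-c_nt\in J$ for all $t$ in one of the intervals $(0,\beta)$ and $(-\beta,0)$. For those $t$, (C2) gives $g(x)\le Mg(x-c_nt)$. As $\kappa$ is symmetric, $g\le2M\omega_n^2$ on $J$. Condition (C2) also gives $\Var g_n\le M\|\kappa\|_2^2\,g/(nc_n)$ on $J$. Thus, on $J\cap\{g>0\}$,
\[
2\omega_n(\omega_n-\E v_n)=\E(v_n-\omega_n)^2\le\frac{\Var g_n}{\omega_n^2}\le\frac{2M^2\|\kappa\|_2^2}{nc_n}.
\]
Therefore $v(\omega_n-\E v_n)=O(1/(nc_n))$ uniformly on $J$, and (C3) proves the first assertion.

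For the second, Taylor's formula, the symmetry of $\kappa$ and (C2) give, for $x\in J$,
\[
|\omega_n^2(x)-g(x)|\le\sqrt M\beta^2c_n^2\,v(x)\int\!\!\int_0^1|h(x-c_nty)|\,dy\,\kappa(t)\,dt .
\]
On $J$ we have $|\omega_n-v|\le|\omega_n^2-g|/v$ where $v>0$, and $\omega_n=0$ where $v=0$. By Minkowski's inequality, the $L_2(J)$ norm of $\omega_n-v$ is at most $\sqrt M\beta^2c_n^2\|h\|_2=o(n^{-1/2})$. \qed

\subsection{Verification of Examples~\ref{ex:jump} and~\ref{ex:support}}\label{sec:exproofs}

\emph{Example~\ref{ex:jump}.} The family is identifiable, $I(\ta)=1/(1-\ta^2)$, and the score and its $\ta$-derivatives are bounded. This gives (A1), (A3), (A4), (U1), (U2) and the moment conditions in (U3). The kernel and bandwidth satisfy (A2). With $a_n=2\log n$, the tail probability is $O(n^{-2})$, the ratio in (C2) is at most $3e$, and $\int_{-a_n}^{a_n}|\psi_g|=O(\log n)$. This gives (A5)--(A7) and (C1)--(C3). A shift by at most $c_n$ changes the score only on $[-c_n,c_n]$, which gives (A8).

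In (U3), take $p=9/5$. The central interval there can be chosen with half-length $\frac19\log n+O(1)$, and on it $\E g_n\ge c\,n^{-1/9}$ for some $c>0$. Let $G_n$ and $G$ be the empirical and true distribution functions. The bound $\PP(\|G_n-G\|_\infty>t)\le2e^{-2nt^2}$ \citep{Massart1990} gives, almost surely,
\[
\sup_x|g_n(x)-\E g_n(x)|\le c_n^{-1}\|G_n-G\|_\infty=O(n^{-1/6}\log^{1/2}n)=o(n^{-1/9}).
\]
So eventually $\bar g_n=g_n\ge c\,n^{-1/9}/2$ on that interval. Assumption (U3) requires a lower bound only of order $(nc_n)^{-2(1-1/p)}=n^{-16/27}$.

We now compute the centering. The score $\psi_g$ equals $2/3$ for $x>0$ and $-2$ for $x<0$. For $|x|>c_n$ we have $\omega_n^2=g\sinh(c_n)/c_n$, so this region contributes $O(c_n^2)$ to $\ip{\psi_gv}{\omega_n-v}$. For $|t|<1$ we have $\omega_n^2(c_nt)\to\frac12+\frac t4$. Hence $c_n^{-1}\ip{\psi_gv}{\omega_n-v}$ converges to
\[
-\frac1{\sqrt3}\int_0^1\Big(\sqrt{\tfrac34}-\sqrt{\tfrac12+\tfrac t4}\,\Big)dt
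-\int_{-1}^0\Big(\sqrt{\tfrac12+\tfrac t4}-\tfrac12\Big)dt<0 .
\]
Since $\sqrt n\,c_n\to\infty$, Proposition~\ref{prop:bias} gives $\sqrt n\,\mu_n\to-\infty$. The claim follows from \eqref{eq:final}.

\emph{Example~\ref{ex:support}.} Outside $S$, the function $v_n$ almost surely vanishes except on $\{x:0<\operatorname{dist}(x,S)\le\beta c_n\}$. The integral of $|\nabla s_{\ta_g}|^2$ over this set tends to zero. By (F3) and \eqref{eq:all}, the contribution of $S^c$ to each coordinate of $\nabla L_n(\ta_g)$ has variance $o(1/n)$. Applying Proposition~\ref{prop:linear} to the contribution of $S$ shows that $\xi_n$ is asymptotically normal with covariance $4\int_S\nabla s_{\ta_g}\nabla s_{\ta_g}^T\ne I(\ta_g)$. Deterministic shifts cannot change this covariance, so \eqref{eq:final} excludes the limit $N(0,\Sigma_g)$. \qed

\section{Regularity conditions}\label{sec:regularity}

We check that the hypotheses of Theorem~42 of DV imply (B1)--(B3). Condition (B1) follows from their (A1), their standing assumption that $\ta_g$ is unique and interior, and the invertibility of $H$, without which $\Sigma_g$ is undefined. Condition (B3) follows from their (A2) and their definition of $\bar g_n$.

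For (B2), write $u_i,u_{ij},u_{ijl}$ for the partial derivatives of $\log f_\ta$, in terms of which their assumptions are stated. Then
\begin{gather*}
\partial_is_\ta=\tfrac12u_is_\ta,\qquad
\partial_{ij}s_\ta=(\tfrac14u_iu_j+\tfrac12u_{ij})s_\ta,\\
\partial_{ijl}s_\ta=\{\tfrac18u_iu_ju_l+\tfrac14(u_{ij}u_l+u_{il}u_j+u_{jl}u_i)+\tfrac12u_{ijl}\}s_\ta .
\end{gather*}
By (U1) and (U2), the $L_2$ norm of every term is finite and continuous in $\ta$. The moment conditions in (U3) control in the same way the $L_q$ norms of the terms in the first line, where $q=p/(p-1)>2$. Since $\Theta$ is compact, (B2) follows. Assumptions (A5)--(A8) and the lower bound on $\bar g_n$ in (U3) are not used in Theorems~\ref{thm:privacy}, \ref{thm:utility} and~\ref{thm:main}.

\end{document}
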